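\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\qedstar}{\hfill $\star$}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathrm{1}}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\ms}{\mathsf{ms}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\cp}{\mathsf{cp}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bk}{\bs{k}}
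\newcommand{\bn}{\bs{n}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bD}{\bs{\Delta}}

\title{\LARGE \bf Learning by Compression: \\ The Training Set Is a Test Set with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Risk bounds for preferent (stable) compression schemes were recently shown to converge at the same rate as bounds computed on an independent test set. We prove that this reflects a property of the data themselves: the examples outside the compression can be embedded in an i.i.d.\ sample that is \emph{independent of the learned hypothesis}. If all $N$ examples are used for training, the embedding leaves out $O(\sqrt N)$ of them, and this order is optimal. If $r$ blanks are shuffled into the data and training stops at the last blank, the embedding is exact:
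$$
\text{data} \setminus \text{compression} \; \subseteq \; \text{a test set of size } N+r .
$$
Only a fraction $1/(r+1)$ of the data is left out of training on average, and no other law of the training size does better. Hence every test-set guarantee, for any statistic, transfers to the data used for learning and holds conditionally on the hypothesis. In particular, the Clopper--Pearson bound applies to the complexity increased by $r$, and the margin of the central limit theorem is attained with its exact constant. Neither this constant nor conditional validity is attainable when training uses all $N$ examples.
\end{abstract}

\section{Introduction} \label{sec:intro}

Suppose that a hypothesis $h$ is chosen before an independent and identically distributed (i.i.d.) sample $\bz_1,\ldots,\bz_N$ is drawn.\footnote{Random quantities are written in boldface.} The sample is then a \emph{test set} for $h$, and assessing $h$ is a classical problem. For example, let $\risk(h)$ be the \emph{risk} of $h$, that is, its probability of failing on a new example, and let $\bk$ count its failures in the sample. The Clopper--Pearson bound, \cite{CP}, turns $\bk$ into a finite-sample bound on $\risk(h)$, and the central limit theorem gives, for $\delta < 1/2$,
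\begin{equation} \label{eq:clt}
\liminf_{N \to \infty} \Pr \left\{ \risk(h) \leq \frac{\bk}{N} + \frac{\bar\varepsilon}{\sqrt N} \right\} \geq 1-\delta, \qquad \Phi(-2\bar\varepsilon) = \delta,
\end{equation}
where $\Phi$ is the standard normal distribution function. Beyond the rate $1/\sqrt N$, a test set has three virtues. It can be used with any statistic, it yields sharp constants, and its guarantees hold for the specific $h$ at hand, however $h$ was obtained.

Self-certified learning seeks the same service from the data on which $h$ was trained. One of its main tools is \emph{compression}, \cite{LW,FW,GHS}, where the hypothesis is reconstructed from a part $\bC$ of the data set $\bS$. The remaining examples $\bS \setminus \bC$ are not a test set, because they took part in the choice of $\bC$, and the classical theory pays for this with a union bound over all the subsets that could have been chosen. Much less is lost under \emph{preference}, also called \emph{stability}, which means that deleting examples outside the compression leaves the compression unchanged, \cite{BHMZ,HK21,CG23}. Support vector machines, convex hulls and scenario programs have this property, and the Pick-to-Learn method, \cite{P2L}, builds a preferent scheme around any learning algorithm.

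Our starting point is the paper \cite{GC26} by Garatti and Campi. They prove that, under preference, the risk is at most $\bk/N + O(1/\sqrt N)$, where the \emph{complexity} $\bk$ counts the examples that are in the compression or on which the hypothesis fails. Thus the training set matches a test set in rate. The known results, reviewed in Section~\ref{sec:known}, suggest that the analogy ends there. They deal with one event or with a nested family of events. The best constant in the margin is strictly larger than $\bar\varepsilon$, \cite{Cal26a,Cal26b}. Finally, informative distribution-free guarantees conditional on the complexity do not exist, \cite{GC23}.

This paper compares the two samples directly, instead of comparing bounds. We construct an i.i.d.\ sample $\bW$, independent of $\bC$, which contains all or nearly all of $\bS \setminus \bC$. The following facts hold for every preferent scheme and every distribution.
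\begin{itemize}
\item[(i)] If training uses all the data, there is a $\bW$ of size $N$ that contains all but $O(\sqrt N)$ elements of $\bS \setminus \bC$ (Theorem~\ref{th:full}). This extends the rate of \cite{GC26} from the frequency of an event to all statistics with bounded differences.
\item[(ii)] If training stops at the last of $r$ blanks inserted at random in the data, there is a $\bW$ of size $N+r$ that contains \emph{all} of $\bS \setminus \bC$ (Theorem~\ref{th:exact}). The user then holds a true test set from which $|\bC|+r$ examples have been erased.
\item[(iii)] We determine all the laws of the training size for which (ii) holds. Stopping at the last blank is the one that uses the most data (Theorem~\ref{th:optimal}).
\end{itemize}
For $1 \ll r \ll \sqrt N$, result (ii) restores all three virtues of a test set, while a fraction $1-o(1)$ of the data is used for training.

Section~\ref{sec:setup} fixes the setting and reviews earlier work. Section~\ref{sec:main} states the new results and their consequences. The proofs of (i)--(iii) are in Section~\ref{sec:proofs}, and the appendices prove the results on the risk.

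\section{Preferent compression schemes and test sets} \label{sec:setup}

\subsection{Notation}

We follow the notation of \cite{CG23,GC26}. The examples $\bz_1,\bz_2,\ldots$ are i.i.d.\ with an unknown law $P$ on a standard Borel space $\scZ$. The multiset of the entries of a list is $\ms(z_1,\ldots,z_n)$, and $\bS = \ms(\bz_1,\ldots,\bz_N)$. Cardinality, inclusion and difference of multisets take multiplicities into account, and $\cup$ adds multiplicities. A compression function $\co$ assigns to each finite multiset $U$ a sub-multiset $\co(U)$. We abbreviate $\co(\ms(z_1,\ldots,z_n))$ to $\co(z_1,\ldots,z_n)$ and $\co(U \cup \ms(z))$ to $\co(U,z)$.

A learning algorithm has the form $\algo(U) = \rho(\co(U))$, where $\rho$ is the reconstruction function. A hypothesis $h$ is \emph{inappropriate} for $z$ if $\ell(h,z)=1$, where $\ell$ is $\{0,1\}$-valued, and $\risk(h) = P\{z : \ell(h,z)=1\}$. For a compression $\bC \subseteq \bS$, we let $\bh = \rho(\bC)$ and define the complexity
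\begin{equation} \label{eq:k}
\bk = |\bC| + \big| \ms(z \in \bS \setminus \bC : \ell(\bh,z) = 1) \big| .
\end{equation}
The Clopper--Pearson bound $\cp_\delta(j,M)$ is the largest $\alpha \in [0,1]$ with $\Pr\{\Bin(M,\alpha) \leq j\} \geq \delta$. It is nondecreasing in $j$, and $\Pr\{\alpha \leq \cp_\delta(\Bin(M,\alpha),M)\} \geq 1-\delta$ for all $\alpha$. We write $x_+ = \max\{x,0\}$. All maps and events are assumed measurable, and the probability space is enlarged whenever auxiliary randomness is needed.

\begin{definition}[test set]
A \emph{test set of size $M$ for $\bC$} is a multiset $\bW = \ms(\bw_1,\ldots,\bw_M)$ such that $(\bw_1,\ldots,\bw_M)$ has law $P^M$ and is independent of $\bC$. \qedstar
\end{definition}

\subsection{Preference and known risk bounds} \label{sec:known}

We use preference in the equivalent form given in Lemma~3 of \cite{CG23}.

\begin{property}[preference] \label{preference}
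If $\co(U) \subseteq V \subseteq U$, then $\co(V) = \co(U)$. \qedstar
\end{property}

\begin{theorem}[Garatti and Campi, \cite{GC26}] \label{th:GC}
Assume Property~\ref{preference} and let $\bC = \co(\bS)$. For any $\delta \in (0,1)$,
$$
\Pr \left\{ \risk(\bh) \leq \frac{\bk}{N} + \frac{\max\{1, 2\ln(1/\delta)\}}{\sqrt N} \right\} \geq 1-\delta .
$$
\qedstar
\end{theorem}

This theorem removes a factor $\sqrt{\ln N}$ from the bound of \cite{CG23}, whose confidence level was shown to be tight by Paccagnan and Tirlea, \cite{PT}. Calafiore, \cite{Cal26a,Cal26b}, has since identified the smallest valid margin. It is a quantile of the one-sided Kolmogorov--Smirnov statistic, asymptotic to $\sqrt{\ln(1/\delta)/(2N)}$. For $\delta = 0.05$ this is $1.22/\sqrt N$, against $0.82/\sqrt N$ in \eqref{eq:clt}. He also obtains a binomial bound for LP-type rules when a threshold on the complexity is fixed in advance, and shows that it fails for more general rules, \cite{Cal26a}.

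In another direction, \cite{CCG} certifies properties that played no role in training, and \cite{Cal26b,XLP} give confidence bands for nested families of events. These papers reduce the question at hand to a risk bound for an auxiliary compression. All the guarantees just mentioned are averages over the hypotheses that training may produce. By \cite{GC23}, conditioning on the complexity requires prior information.

\section{New embedding results} \label{sec:main}

Our first result leaves the learning procedure untouched.

\begin{theorem} \label{th:full}
Assume Property~\ref{preference} and let $\bC = \co(\bS)$. There is a test set $\bW$ of size $N$ for $\bC$ such that $\bs{d} = |(\bS \setminus \bC) \setminus \bW|$ satisfies $\E[\bs{d}] \leq 4\sqrt N$ and, for all $\delta \in (0,1)$,
$$
\Pr \left\{ \bs{d} \leq 7 \sqrt{N \ln(3/\delta)} \right\} \geq 1-\delta .
$$
\qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{sec:proof-full}. \qed \\

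The bound does not depend on the size of the compression. We have not optimized the constants, but the order $\sqrt N$ cannot be improved. Indeed, let the examples be fair bits and let $\co$ keep the ones. The number of zeros in $\bS$ is a function of $\bC$, so it is independent of the number of zeros in $\bW$. Hence $\bs{d}$ is the positive part of the difference of two independent $\Bin(N,1/2)$ variables, and $\E[\bs{d}] \sim \sqrt{N/(4\pi)}$.

A small change to the procedure removes the discrepancy entirely.

\begin{definition}[training with $r$ blanks] \label{def:blanks}
Let $r \geq 1$ be an integer. In a row of $N+r$ slots, choose $r$ slots uniformly at random, independently of the data, and leave them blank. Place $\bz_1,\ldots,\bz_N$, in this order, in the other slots. Let $\bn$ be the number of examples that precede the last blank, and set $\bC = \co(\bz_1,\ldots,\bz_{\bn})$. \qedstar
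\end{definition}

In other words, the original algorithm is run once, on the first $\bn$ examples, where
\begin{equation} \label{eq:law-n}
\Pr\{\bn = n\} = \binom{n+r-1}{n} \Big/ \binom{N+r}{r}, \qquad n = 0,\ldots,N .
\end{equation}
The blanks cut the data into $r+1$ blocks of equal expected length, so that $\E[N-\bn] = N/(r+1)$. The symbol $\bS$ still denotes all $N$ examples, also in \eqref{eq:k}. The following is our main result.

\begin{theorem} \label{th:exact}
Assume Property~\ref{preference} and let $\bC$ be obtained by training with $r$ blanks. There is a test set $\bW$ of size $N+r$ for $\bC$ such that, with probability $1$,
\begin{equation} \label{eq:embedding}
\bS \setminus \bC \; \subseteq \; \bW .
\end{equation}
\qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{sec:proof-exact}. \qed \\

The randomization in Definition~\ref{def:blanks} is exactly what \eqref{eq:embedding} requires.

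\begin{theorem} \label{th:optimal}
Let $r \geq 1$. Let $\bn \in \{0,\ldots,N\}$ be independent of the data, with $\lambda_n = \Pr\{\bn = n\}$, and let $\bC = \co(\bz_1,\ldots,\bz_{\bn})$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\scZ$, $P$ and preferent $\co$, there is a test set of size $N+r$ for $\bC$ that satisfies \eqref{eq:embedding} with probability $1$.
\item[(b)] $(n+1)\lambda_{n+1} \leq (n+r)\lambda_n$ for $n = 0,\ldots,N-1$.
\end{itemize}
These conditions imply $\E[N-\bn] \geq N/(r+1)$, with equality only for the law \eqref{eq:law-n}. \qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{sec:proof-exact}. \qed

\subsection{From test sets to training sets: a transfer principle}

The construction of $\bW$ depends on $P$, but the user never has to carry it out. Call a \emph{completion} any multiset of size $N+r$ that contains $\bS \setminus \bC$. The user applies a test-set procedure to every completion and reports the least favorable answer, for instance the union of the confidence sets. This report is wrong only if the procedure is wrong on all completions.

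Formally, for each $C$ let $\calB(C)$ be a family of multisets of size $N+r$, possibly depending on $P$. It represents the test sets on which the procedure is wrong. Let $\gamma(C) = \Pr\{\ms(\bz_1,\ldots,\bz_{N+r}) \in \calB(C)\}$.

\begin{theorem} \label{th:transfer}
Assume Property~\ref{preference}, and let $E$ be the event that all completions belong to $\calB(\bC)$.
\begin{itemize}
\item[(a)] If $\bC$ is obtained by training with $r$ blanks, then $\Pr\{E \mid \bC\} \leq \gamma(\bC)$.
\item[(b)] If $\bC = \co(\bS)$ and $\gamma(C) \leq \delta r/(|C|+r)$ for all $C$, then $\Pr\{E\} \leq \delta$. \qedstar
\end{itemize}
\end{theorem}
{\bf Proof.} (a) The test set $\bW$ of Theorem~\ref{th:exact} is a completion, so $E$ implies $\bW \in \calB(\bC)$.

(b) Let $\bC'$ be obtained from the same data by training with $r$ blanks, and let $\bW$ be its test set. Given $\bS$, the examples and the blanks are arranged uniformly at random.\footnote{Repeated examples are told apart by the labels of Section~\ref{sec:prelim}.} So, with conditional probability $r/(|\bC|+r)$, some blank comes after all the elements of $\bC$, and then $\bC' = \bC$ by preference. Therefore
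$$
\Pr\{E\} \leq \E \left[ \frac{|\bC|+r}{r} \, \one_E \, \one_{\{\bC' = \bC\}} \right] \leq \E \left[ \frac{|\bC'|+r}{r} \, \one_{\{\bW \in \calB(\bC')\}} \right] \leq \delta .
$$
\qed \\

With blanks, nothing is lost in confidence. Without blanks, part (b) with $r=1$ divides $\delta$ by $|\bC|+1$, whereas the classical union bound divides it by at least $\binom{N}{|\bC|}$. We give two illustrations. \\

\noindent
\textbf{Case 1: statistics with bounded differences}

Let $g(C,W)$ be a function of a compression and of a multiset of size $N$, which changes by at most $1/N$ when one element of $W$ is replaced. Let $\bar g(C) = \E[g(C,\bS)]$ for fixed $C$. If $\bC = \co(\bS)$, then
\begin{equation} \label{eq:bounded}
\Pr \left\{ \big| g(\bC,\bS) - \bar g(\bC) \big| \leq \frac{|\bC|}{N} + 8 \sqrt{\frac{\ln(6/\delta)}{N}} \right\} \geq 1-\delta .
\end{equation}
Indeed, the test set $\bW$ of Theorem~\ref{th:full} is obtained from $\bS$ by at most $|\bC| + \bs{d}$ replacements. Apply that theorem at level $\delta/2$, and McDiarmid's inequality, \cite{McD}, at level $\delta/2$ to $g(\bC,\bW)$ given $\bC$.

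For instance, suppose that the compression only selects a \emph{class} $\calH_{\bC}$, such as the predictors built on a set of prototypes. An arbitrary algorithm then picks a member of this class using the same data. Take for $g$ the supremum over $\calH_C$ of the risk minus the empirical risk. By symmetrization, $\bar g(C)$ is at most twice the Rademacher complexity of the losses of $\calH_C$. So the usual bound for a fixed class remains valid, and learning the class costs $|\bC|/N + O(1/\sqrt N)$. Without preference, the cost can be of order $\sqrt{|\bC| \ln(N/|\bC|)/N}$ even for a single hypothesis, \cite{HK19}. \qedstar \\

\noindent
\textbf{Case 2: error rates within a learned region}

Let $G$ be a region determined by $\bC$, such as the set of examples that $\bh$ classifies as positive. We wish to bound the probability of inappropriateness conditional on $z \in G$. Suppose that $\bS \setminus \bC$ has $\bs{m}$ examples in $G$, and that $\bh$ is inappropriate for $\bs{e}$ of them. On a test set, one applies the Clopper--Pearson bound to the examples in $G$. Since $\cp_\delta(j,M+1) \leq \cp_\delta(j,M) \leq \cp_\delta(j+1,M+1)$, the least favorable completion adds $\bs{s} = |\bC|+r$ failures in $G$. Hence, with blanks, $\cp_\delta(\bs{e}+\bs{s},\bs{m}+\bs{s})$ is a valid bound at level $1-\delta$, conditionally on $\bC$. Without blanks, the same formula is valid unconditionally with $\delta r/\bs{s}$ in place of $\delta$. \qedstar

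\subsection{The margin of the central limit theorem}

We now return to the question posed in \cite{GC26}, namely, which margin must be added to $\bk/N$.

\begin{theorem} \label{th:risk}
Assume Property~\ref{preference}. Let $\delta \in (0,1/2)$ and let $\bar\varepsilon$ be as in \eqref{eq:clt}.
\begin{itemize}
\item[(a)] Under training with $r$ blanks,
$$
\Pr \big\{ \risk(\bh) \leq \cp_\delta(\bk+r,N+r) \mid \bC \big\} \geq 1-\delta .
$$
\item[(b)] Under training with $r = o(\sqrt N)$ blanks,
$$
\Pr \left\{ \risk(\bh) \leq \frac{\bk}{N} + \frac{\bar\varepsilon}{\sqrt N} \;\Big|\; \bC \right\} \geq 1-\delta-o(1),
$$
where the term $o(1)$ depends only on $N$, $r$ and $\delta$.
\item[(c)] Conversely, let the training sizes $\bn = \bn_N$ be independent of the data, and suppose that $(N-\bn)/\sqrt N$ does not tend to infinity in probability. Then there are preferent schemes, one for each $N$, for which $\liminf_{N} \Pr\{\risk(\bh) \leq \bk/N + \bar\varepsilon/\sqrt N\} < 1-\delta$. \qedstar
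\end{itemize}
\end{theorem}
{\bf Proof.} See Appendix~\ref{app:risk}. \qed \\

For example, take $N = 10^6$, $\delta = 0.05$ and $r = 49$, so that training uses $98\%$ of the data on average. The margin is at most about $8.7 \cdot 10^{-4}$. The best margin without blanks is about $1.2 \cdot 10^{-3}$, and a separate test set made of $2\%$ of the data gives $5.8 \cdot 10^{-3}$.

Since (a) is conditional on $\bC$, it remains valid if the hypothesis is deployed only when the compression is small, or passes any other inspection. This does not contradict \cite{GC23}: we do not condition on $\bn$ or on $\bk$, and both are still random once $\bC$ is given.

Theorem~\ref{th:exact} also says something about ordinary training. Let $\bh_n$ and $\bk_n$ be the hypothesis and the complexity obtained from the data set $\ms(\bz_1,\ldots,\bz_n)$, without blanks. For every preferent scheme and every $N$, Appendix~\ref{app:risk} shows that
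\begin{equation} \label{eq:average}
\frac{1}{N+1} \sum_{n=0}^N \Pr \big\{ \risk(\bh_n) \leq \cp_\delta(\bk_n,n) \big\} \geq 1-\delta .
\end{equation}
A scheme can thus defeat the plain test-set bound at some sample sizes, but never on average.

Finally, under the conditions used in \cite{CG23} to obtain lower bounds, the conditional law of the complexity can be computed exactly.

\begin{property}[non-associativity] \label{nonassoc}
For all $n \geq 0$ and $p \geq 1$, with probability $1$: if $\co(\bz_1,\ldots,\bz_n,\bz_{n+i}) = \co(\bz_1,\ldots,\bz_n)$ for $i = 1,\ldots,p$, then $\co(\bz_1,\ldots,\bz_{n+p}) = \co(\bz_1,\ldots,\bz_n)$. \qedstar
\end{property}

\begin{theorem} \label{th:law}
Assume Properties~\ref{preference} and~\ref{nonassoc}, and let $P$ have no atoms. Train with $r$ blanks. Count $z$ as inappropriate when $\co(\bC,z) \neq \bC$, so that the risk is the probability of change of compression $\bphi$. Given $\bC$, and provided that $\bphi > 0$, the variable $\bk+r$ has the law $\Bin(N+r,\bphi)$ conditioned on being at least $|\bC|+r$. Its total variation distance $\bs{\beta}$ from $\Bin(N+r,\bphi)$ satisfies, for all $L \geq 1$,
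$$
\E \left[ \bs{\beta} \, \one_{\{(N+r)\bphi \geq L\}} \right] \leq \frac{34\, r}{\sqrt L} .
$$
\qedstar
\end{theorem}
{\bf Proof.} See Appendix~\ref{app:law}. \qed \\

In particular, if $N\bphi(1-\bphi)/r^2 \to \infty$ in probability, then the conditional law of $(\bk - N\bphi)/\sqrt{N\bphi(1-\bphi)}$ given $\bC$ converges in probability to the standard normal law. The confidence in Theorem~\ref{th:risk}(a) is then asymptotically exact for \emph{each} such scheme, and not only in the worst case.

\section{Proofs of Theorems \ref{th:full}, \ref{th:exact} and \ref{th:optimal}} \label{sec:proofs}

The proofs share one plan. We erase the compressed examples and keep track of where they were. We then read what is left from left to right, conditionally on the compression, and fill the holes so as to restore the law $P$.

\subsection{Preliminaries} \label{sec:prelim}

To construct the test sets, we may assume that the examples are distinct with probability $1$. Indeed, attach to each example an independent label, uniform on $[0,1]$. For a labeled multiset with unlabeled version $U$, keep as many copies of each $z$ as there are in $\co(U)$, choosing those with the smallest labels. This compression function is preferent, since deleting other elements changes neither $\co(U)$ nor the smallest labels. Dropping the labels from a test set for the labeled compression gives a test set for $\bC$, and does not increase $|(\bS \setminus \bC) \setminus \bW|$.

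Add to $\scZ$ a symbol $\circ$, called a \emph{hole}. Let $\nu$ be the measure on $\scZ \cup \{\circ\}$ that equals $P$ on $\scZ$ and gives mass $1$ to $\circ$. A \emph{word} is a list of elements of $\scZ \cup \{\circ\}$, and $x_1^t = (x_1,\ldots,x_t)$.

Suppose that, given a random element $\ba = a$, a random word $\bx$ of length $M$ has a density proportional to a bounded function $f_a$ with respect to $\nu^M$. For a word $u$ of length $t \leq M$, put
$$
F_a(u) = \int f_a(u,v) \, \nu^{M-t}(\dd v).
$$
Given $(\ba,\bx_1^{t-1})$, the symbol $\bx_t$ has density
$$
\bq_t(\cdot) = \frac{F_\ba(\bx_1^{t-1},\cdot)}{F_\ba(\bx_1^{t-1})}
$$
with respect to $\nu$, the denominator being positive with probability $1$. Define
$$
\bD_t = \int_\scZ (\bq_t(z) - 1)_+ \, P(\dd z).
$$
The next lemma is the step-by-step maximal coupling used by Marton, \cite{Marton}, adapted to words with holes.

\begin{lemma} \label{lem:fill}
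There are a list $(\bw_1,\ldots,\bw_M)$ with law $P^M$, independent of $\ba$, and a filtration $(\calF_t)$ such that the events $E_t = \{\bx_t \neq \circ, \; \bw_t \neq \bx_t\}$ satisfy $E_t \in \calF_t$ and $\Pr\{E_t \mid \calF_{t-1}\} = \bD_t$. \qedstar
\end{lemma}
{\bf Proof.} At each step we use fresh auxiliary randomness, independent of $(\ba,\bx)$. Let $\calF_t$ be generated by $\ba$, $\bx_1^t$ and the auxiliary randomness of the first $t$ steps. Given $\calF_{t-1}$, the density of $\bx_t$ is still $\bq_t$.

If $\bx_t \in \scZ$, keep it, that is, set $\bw_t = \bx_t$, with probability $\min\{1,1/\bq_t(\bx_t)\}$. If $\bx_t$ is not kept or is a hole, draw $\bw_t$ from the density proportional to $(1-\bq_t)_+$ with respect to $P$. Given $\calF_{t-1}$, the first case contributes $\min\{\bq_t,1\}$ to the density of $\bw_t$. The second case has probability $1 - \int \min\{\bq_t,1\} \dd P = \int (1-\bq_t)_+ \dd P$, and so it contributes $(1-\bq_t)_+$. The two contributions add up to $1$. Hence $\bw_t$ has law $P$ given $\calF_{t-1}$, which proves the first claim.

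An example can be discarded only where $\bq_t > 1$, and it is replaced by a point where $\bq_t < 1$. Thus $E_t$ is the event that an example is discarded, whose conditional probability is $\bD_t$. \qed

\subsection{Proof of Theorem \ref{th:full}} \label{sec:proof-full}

Let $\ba$ list the elements of $\bC$ in their order of appearance. Let $\bx$ be obtained from $(\bz_1,\ldots,\bz_N)$ by replacing these elements with holes. On $\{|\bC| = k\}$, the pair $(\ba,\bx)$ has density $f_a(x)$ with respect to $P^k \otimes \nu^N$. Here $f_a(x) = 1$ if $x$ has exactly $k$ holes and the examples in $a$ and $x$ together compress to $\ms(a)$, and $f_a(x) = 0$ otherwise. Lemma~\ref{lem:fill} with $M = N$ gives a test set for which $\bs{d} \leq \sum_t \one_{E_t}$. We need to bound $\bD_t$.

Fix $t$ and let $m = N-t+1$. For a word $u$ of length $t-1$, define $G(a,u) = \{z \in \scZ : F_a(u,z) > F_a(u)\}$, and set
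$$
\bs{G} = G(\ba,\bx_1^{t-1}), \qquad \bp = P(\bs{G}), \qquad \by = |\{i \geq t : \bx_i \in \bs{G}\}| .
$$
The function $f_a$ is symmetric in $x$. So, given $(\ba,\bx_1^{t-1})$, each of $\bx_t,\ldots,\bx_N$ has density $\bq_t$. Since $\bs{G} = \{z \in \scZ : \bq_t(z) > 1\}$, it follows that
\begin{equation} \label{eq:Delta}
\bD_t = \E \left[ \frac{\by}{m} - \bp \;\Big|\; \ba, \bx_1^{t-1} \right].
\end{equation}

We bound $\by/m - \bp$ by the counting argument that underlies Theorem~\ref{th:GC}; see also \cite{BHMZ,Berger}. Let $T \subseteq \{t,\ldots,N\}$ have $j \geq 1$ elements. Delete from the data the examples indexed by $T$, recompute the list $\ba$ and the first $t-1$ symbols of the word, and apply the same map $G$ to them. Call the resulting set $\bs{G}_T$. It is independent of $(\bz_i)_{i \in T}$.

If $\bx_i \in \bs{G}$ for all $i \in T$, then no deleted example is in $\bC$, and preference gives $\bs{G}_T = \bs{G}$. Hence, with the convention $\infty \cdot 0 = 0$,
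$$
\E \Big[ \bp^{-j} \prod_{i \in T} \one_{\{\bx_i \in \bs{G}\}} \Big] \leq \E \Big[ P(\bs{G}_T)^{-j} \prod_{i \in T} \one_{\{\bz_i \in \bs{G}_T\}} \Big] \leq 1 .
$$
Averaging over $T$ yields
\begin{equation} \label{eq:moment}
\E \left[ \bp^{-j} \binom{\by}{j} \Big/ \binom{m}{j} \right] \leq 1 .
\end{equation}
Let $\epsilon \in (0,1)$ and $j = \lceil m\epsilon/2 \rceil$. If $\by/m > \bp + \epsilon$, then $\bp + \epsilon/2 \leq 1$ and, for $0 \leq i \leq j-1$,
$$
\frac{\by - i}{m - i} \geq \bp + \frac{\epsilon}{2} \geq \frac{\bp}{1-\epsilon/2} .
$$
In this case the variable in \eqref{eq:moment} is at least $(1-\epsilon/2)^{-j} \geq \ee^{m\epsilon^2/4}$. By Markov's inequality,
$$
\Pr\{\by/m - \bp > \epsilon\} \leq \ee^{-m\epsilon^2/4},
$$
and this is trivially true for $\epsilon \geq 1$ as well. Integrating, we find that $\bs{\xi} = \sqrt m \, (\by/m - \bp)_+$ satisfies $\E[\bs{\xi}] \leq \sqrt\pi$ and $\E[\ee^{\bs{\xi}^2/8}] \leq 2$. By \eqref{eq:Delta} and Jensen's inequality, $\sqrt{N-t+1}\, \bD_t$ satisfies the same two bounds.

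Now let $\bD = \sum_t \bD_t$ and $\sigma = \sum_{m=1}^N m^{-1/2} \leq 2\sqrt N$. The ratio $\bD/\sigma$ is a convex combination of the variables $\sqrt{N-t+1}\, \bD_t$. Therefore
$$
\E[\bs{d}] \leq \E[\bD] \leq 2\sqrt{\pi N} \leq 4\sqrt N, \qquad \E \big[ \ee^{\bD^2/(32N)} \big] \leq 2 .
$$
By the second bound, $\bD \leq \sqrt{32 N \ln(3/\delta)}$ except with probability $2\delta/3$. The variables $\one_{E_t} - \bD_t$ are martingale differences, each with conditional range of length at most $1$. By the Azuma--Hoeffding inequality, their sum is at most $\sqrt{N \ln(3/\delta)/2}$ except with probability $\delta/3$. Since $\sqrt{32} + \sqrt{1/2} < 7$, the theorem follows. \qed

\subsection{Proof of Theorems \ref{th:exact} and \ref{th:optimal}} \label{sec:proof-exact}

The law \eqref{eq:law-n} satisfies condition (b) of Theorem~\ref{th:optimal} with equality, so it suffices to prove that theorem. Set $M = N+r$ and $\omega(n) = \lambda_n / \binom{n+r-1}{n}$. Condition (b) says exactly that $\omega$ is nonincreasing. \\

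\noindent
\textbf{(b) implies (a).} In a row of $M$ slots, leave blank the slot $\bn+r$ and $r-1$ of the preceding slots, chosen uniformly at random. The set $\bs{J}$ of blank slots satisfies
$$
\Pr\{\bs{J} = J\} = \omega(\max J - r)
$$
for each set $J$ of $r$ slots. For the law \eqref{eq:law-n}, $\omega$ is constant and we recover Definition~\ref{def:blanks}. Place the data in the other slots, in order. The examples before the last blank are $\bz_1,\ldots,\bz_{\bn}$.

Let $\bs{I}$ be the set of slots occupied by $\bC$, and let $\ba$ list their contents in order. Let $\bx$ be the word of length $M$ that has holes in $\bs{I} \cup \bs{J}$ and shows the data elsewhere. Its examples form the multiset $\bS \setminus \bC$. The word does \emph{not} reveal which holes are blanks, except that the last hole is always one.

For a word $x$, let $V(x)$ be the multiset of the examples that precede its last hole. For $a \in \scZ^k$ with $k \leq N$, set $f_a(x) = 0$ unless $x$ has exactly $k+r$ holes, and in that case set
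\begin{equation} \label{eq:f}
f_a(x) = \omega\big(k + |V(x)|\big) \cdot \one_{\{\co(\ms(a) \cup V(x)) = \ms(a)\}} .
\end{equation}
Fix disjoint sets of slots $I$ and $J$, with $|I| = k$, $|J| = r$ and $\max(I \cup J) \in J$. Given $\bs{J} = J$, the contents of the non-blank slots are i.i.d. If $a$ denotes the contents of $I$ and $x$ the word with holes in $I \cup J$, then $\bs{I} = I$ exactly when $\co(\ms(a) \cup V(x)) = \ms(a)$. Moreover, $\max J - r = k + |V(x)|$. A set of $k+r$ holes can be split into such a pair $(I,J)$ in $\binom{k+r-1}{k}$ ways. Hence, on $\{|\bC| = k\}$, the pair $(\ba,\bx)$ has density $\binom{k+r-1}{k} f_a(x)$ with respect to $P^k \otimes \nu^M$. We are thus in the setting of Section~\ref{sec:prelim}.

The key fact is that deleting an example from a word and appending \emph{any} example at its end cannot decrease $f_a$. That is, for all words $u$ and $v$ of lengths $t-1$ and $M-t$,
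\begin{equation} \label{eq:key}
f_a(u,z,v) \leq f_a(u,v,z') \qquad \text{for all } z,z' \in \scZ .
\end{equation}
Indeed, the two words have the same number of holes. Since $z'$ follows the last hole, $V(u,v,z') \subseteq V(u,z,v)$. So the first factor in \eqref{eq:f} does not decrease, because $\omega$ is nonincreasing. The second factor does not decrease either, by preference.

Integrating \eqref{eq:key} gives, for every $z \in \scZ$,
$$
F_a(u,z) = \int f_a(u,z,v) \, \nu^{M-t}(\dd v) \leq \iint f_a(u,v,z') \, \nu^{M-t}(\dd v) \, P(\dd z') \leq F_a(u),
$$
where the last step uses $P \leq \nu$. Thus $\bq_t \leq 1$ on $\scZ$, and $\bD_t = 0$ for all $t$. Lemma~\ref{lem:fill} now gives a list with law $P^M$, independent of $\ba$ and hence of $\bC$, such that, with probability $1$,
\begin{equation} \label{eq:slots}
\bw_t = \bx_t \quad \text{for every slot } t \notin \bs{I} \cup \bs{J}.
\end{equation}
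This proves \eqref{eq:embedding}. \\

\noindent
\textbf{(a) implies (b).} Let $\scZ = \{0,1\}$ and $P(0) = \theta \in (0,1)$, and let $\co$ keep the ones. Fix $k < N$. If $\bW$ has no zeros, then neither has $\bS$, by \eqref{eq:embedding}. If $\bS$ has no zeros, then $|\bC| = \bn$. Since $\bW$ is independent of $\bC$,
$$
(1-\theta)^{N+r} \, \Pr\{|\bC| = k\} \leq \Pr\{\bn = k, \; \bS \text{ has no zeros}\} = \lambda_k (1-\theta)^N .
$$
Considering only the cases $\bn = k$ and $\bn = k+1$, we also have
$$
\Pr\{|\bC| = k\} \geq (1-\theta)^k \big( \lambda_k + (k+1)\lambda_{k+1}\theta \big).
$$
Hence $(k+1)\lambda_{k+1}\theta \leq \lambda_k \big( (1-\theta)^{-(k+r)} - 1 \big)$. Dividing by $\theta$ and letting $\theta \to 0$ gives (b). \\

Finally, under (b) the ratio of $\lambda_n$ to the probability \eqref{eq:law-n} is nonincreasing in $n$. Under the law \eqref{eq:law-n}, which has full support, the covariance of this ratio with $N-n$ is therefore nonnegative, and it is zero only if the ratio is constant. This covariance equals $\sum_n \lambda_n (N-n) - N/(r+1)$, which proves the last claim. \qed

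\begin{remark}[On the origin of Theorem \ref{th:exact}]
Preference allows an example to be deleted, but says nothing about adding one. For this reason the analogue of \eqref{eq:key} fails when all the data are used for training. The last blank creates a place where an example can be added harmlessly. To exploit this, one must not condition on the position of that blank, and this is achieved by making blanks and compressed examples look alike.

Two earlier ideas are related to the construction. The first is \emph{data carving}, \cite{FST}, where part of the data is withheld from selection and inference is made on all the data, conditionally on what was selected. There the conditional law has to be computed within a model, whereas here it is dominated by an i.i.d.\ sample for every $P$. The second is the theory of stopping sets for Poisson processes, \cite{Zuyev}, whose Gamma-type laws are relatives of Theorem~\ref{th:law}. \qedstar
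\end{remark}

\appendix

\section{Proof of Theorem \ref{th:risk} and of \eqref{eq:average}} \label{app:risk}

\textbf{Part (a).} The test set of Theorem~\ref{th:exact} consists of $\bS \setminus \bC$ and of $|\bC|+r$ further examples. So $\bh$ is inappropriate for at most $\bk+r$ of its elements. Given $\bC$, the number of such elements has law $\Bin(N+r,\risk(\bh))$. The claim follows because $\cp_\delta$ is nondecreasing in its first argument. \\

\noindent
\textbf{Part (b).} Let $\bs{b} \leq \bk+r$ count the failures of $\bh$ among $\bw_1,\ldots,\bw_N$. Let $\varepsilon_N = \bar\varepsilon - r/\sqrt N$, which tends to $\bar\varepsilon > 0$. If the bound is violated, then $\bs{b} < N\risk(\bh) - \varepsilon_N \sqrt N$. Condition on $\bC$ and write $v = \risk(\bh)(1-\risk(\bh)) \leq 1/4$.

If $v \leq N^{-1/2}$, then Chebyshev's inequality bounds the probability of this event by $N^{-1/2}/\varepsilon_N^2$. Otherwise, the Berry--Esseen theorem bounds it by
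$$
\Phi(-\varepsilon_N/\sqrt v) + (Nv)^{-1/2} \leq \Phi(-2\varepsilon_N) + N^{-1/4}.
$$
Both bounds are at most $\delta + o(1)$. \\

\noindent
\textbf{Part (c).} There are $L,\eta > 0$ such that $\Pr\{N-\bn \leq L\sqrt N\} \geq \eta$ along a subsequence. Let $P$ be uniform on $[0,1]$. Set $\tau(U) = 1/2$ if $U$ has fewer than $N/2 - \bar\varepsilon\sqrt N$ points in $[0,1/2]$, and $\tau(U) = 3/4$ otherwise. Let $\co(U)$ consist of the points of $U$ in $[0,\tau(U)]$. The compression contains all the points on which $\tau$ depends, so $\co$ is preferent and determines $\tau$. Take $\tau$ as the hypothesis, inappropriate for $z \leq \tau$.

Write $\bs{\tau} = \tau(\bC)$ and $\bs{\zeta}(t) = (Nt - |\{i \leq N : \bz_i \leq t\}|)/\sqrt N$. The bound is violated exactly when $\bs{\zeta}(\bs{\tau}) > \bar\varepsilon$. This happens on each of two disjoint events:
\begin{itemize}
\item $\bs{\zeta}(1/2) > \bar\varepsilon$, which forces $\bs{\tau} = 1/2$;
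\item $\bs{\zeta}(1/2) \leq \bar\varepsilon - L$, $\bs{\zeta}(3/4) > \bar\varepsilon$ and $N-\bn \leq L\sqrt N$, which forces $\bs{\tau} = 3/4$.
\end{itemize}
The probability of the first event tends to $\delta$. The pair $(\bs{\zeta}(1/2),\bs{\zeta}(3/4))$ is independent of $\bn$ and has a nondegenerate Gaussian limit. So the probability of the second event stays bounded away from zero along the subsequence. \\

\noindent
\textbf{Proof of \eqref{eq:average}.} Let $\tilde\co(U)$ be $\co(U)$ together with the other examples of $U$ for which $\algo(U)$ is inappropriate. As observed in \cite{CG23}, $\tilde\co$ is preferent and determines the hypothesis. Moreover, $\bk_n = |\tilde\co(\bz_1,\ldots,\bz_n)|$. Train $\tilde\co$ with one blank. Then $\bn$ is uniform on $\{0,\ldots,N\}$, and the left-hand side of \eqref{eq:average} equals $\Pr\{\risk(\bh) \leq \cp_\delta(|\bC|,\bn)\}$.

Condition on $\bC$. Let $n^*$ be the smallest $n \leq N$ with $\risk(\bh) > \cp_\delta(|\bC|,n)$; if there is none, the bound cannot be violated. A violation requires $\bn \geq n^*$. By \eqref{eq:slots}, $\bh$ is inappropriate for at most $|\bC|$ of $\bw_1,\ldots,\bw_{\bn}$. So a violation implies that $\bh$ is inappropriate for at most $|\bC|$ of $\bw_1,\ldots,\bw_{n^*}$. By the definition of $\cp_\delta$, this has conditional probability less than $\delta$. \qed

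\section{Proof of Theorem \ref{th:law}} \label{app:law}

We use the notation of Section~\ref{sec:proof-exact}, where $\omega$ is now constant. No labels are needed, since $P$ has no atoms. Condition on $\ba = a \in \scZ^k$, and let
$$
s = k+r, \qquad B = \{z : \co(\ms(a),z) \neq \ms(a)\}, \qquad \phi = P(B).
$$
By preference, $\co(\ms(a)) = \ms(a)$, and $\co(\ms(a) \cup V) = \ms(a)$ implies that $V$ has no element in $B$. By non-associativity and Fubini's theorem, the converse implication holds for almost all $a$ and $V$.

Thus the conditional law of $\bx$ is proportional to $\nu^M$, restricted to the words that have $s$ holes and no element of $B$ before the last hole. Consider those among them that have $j-s$ elements of $B$, which means $\bk+r = j$. They are obtained by choosing $j$ slots, putting holes in the first $s$ of these, elements of $B$ in the other $j-s$, and elements outside $B$ everywhere else. Their measure is
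$$
\binom{M}{j} \phi^{j-s} (1-\phi)^{M-j}, \qquad s \leq j \leq M.
$$
This proves the first claim. It also shows that $\beta = \sum_{j<s} b_j$, where $b_j$ are the probabilities of $\Bin(M,\phi)$.

If $\phi = 1$ then $\beta = 0$. Suppose that $1/M \leq \phi < 1$, and let $b_{j^*} = \max_j b_j$. By Chebyshev's inequality, a mass of at least $3/4$ lies on at most $4\sqrt{M\phi}+1$ integers, so $b_{j^*} \geq 1/(7\sqrt{M\phi})$. The sequence $b_j$ is log-concave. Hence $b_j / \sum_{i \geq j} b_i$ is nondecreasing and $b_j / \sum_{i \leq j} b_i$ is nonincreasing. If $s \geq j^*$, the first fact gives $b_s/(1-\beta) \geq b_{j^*}$. If $s \leq j^*$, the second gives $b_s \geq \beta b_{j^*}$. In both cases,
\begin{equation} \label{eq:beta}
\Pr\{\bk = |\bC| \mid \ba = a\} = \frac{b_s}{1-\beta} \geq \frac{\beta}{7\sqrt{M\phi}} .
\end{equation}

On the other hand, $\bk = |\bC|$ requires that none of the last $N-\bn$ examples be in $B$. Given $\bn$ and $\bz_1,\ldots,\bz_{\bn}$, this has probability $(1-\bphi)^{N-\bn}$. Also, by \eqref{eq:law-n}, $\Pr\{\bn = n\} \leq \Pr\{\bn = N\} = r/M$ for all $n$. For $i \geq 0$ such that $L_i = 2^i L \leq M$, let $H_i = \{L_i \leq M\bphi < 2L_i\}$. Using \eqref{eq:beta},
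$$
\E[\bs{\beta} \, \one_{H_i}] \leq 7\sqrt{2L_i} \; \E \big[ (1 - L_i/M)^{N-\bn} \big] \leq 7\sqrt{2L_i} \cdot \frac{r}{M} \cdot \frac{M}{L_i} = \frac{7\sqrt2 \, r}{2^{i/2}\sqrt L} .
$$
Summing over $i$ completes the proof, since $7\sqrt2/(1-2^{-1/2}) < 34$. \qed

\end{document}
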